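\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{algorithm,algorithmic}

\newcommand{\EDF}{{\tt EDF}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Optimal scheduling of work-limited sporadic tasks\\
on uniform multiprocessors with few preemptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sporadic, implicit-deadline tasks with work-limited job parallelism on
$m$ processors of different speeds. In our model, the $j$th fastest processor
held by a job contributes its speed times the $j$th increment of the job's
speedup. We give an exact, polynomial-time feasibility test that extends the
test of Collette, Cucu and Goossens for identical processors. We then give an
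optimal on-line scheduler with at most $28\min\{h,\nu\}$ preemptions per job,
amortized. Here $h$ is the number of distinct speeds and $\nu$ is the number of
processors from which the job can benefit. For sequential tasks on arbitrary
speeds, this replaces a bound of $2(m-1)$ by an absolute constant. Finally, we
show that a constant bound is impossible for deterministic on-line schedulers on
three unrelated processors, and for any scheduler if speedups are only required
to be sub-linear.
\end{abstract}

\section{Introduction}

A real-time system must complete its computations on time. It is commonly
described by a finite set of \emph{sporadic tasks}. Task $\tau_i$ releases
\emph{jobs} at least $T_i$ time units apart, and each job needs up to $C_i$
units of work. With \emph{implicit deadlines}, that work is due $T_i$ time units
after the release. The system is \emph{feasible} if every legal pattern of
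releases has a schedule that meets all deadlines. An \emph{on-line} scheduler
learns of a release only when it happens. It is \emph{optimal} if it meets all
deadlines of every feasible system.

Collette, Cucu and Goossens~\cite{CCG} characterized feasibility when a job may
run on several identical processors at once, with diminishing returns. Their
optimal schedule repeats a fixed pattern whose length divides every period. It
may therefore preempt a job many times, even when releases are rare. They asked
how far the number of preemptions can be reduced without losing optimality, and
how their model extends to heterogeneous platforms. This paper treats the two
questions together.

\subsection{Model}

The platform consists of $m$ \emph{uniform} processors with speeds
$s_1\ge\dots\ge s_m>0$. Task $\tau_i$ has a speedup vector
$\Gamma_i=(\gamma_{i,1},\dots,\gamma_{i,m})$, where $\gamma_{i,j}$ is its rate of
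progress on $j$ processors of speed $1$. We put $\gamma_{i,0}=0$ and
$\delta_{i,j}=\gamma_{i,j}-\gamma_{i,j-1}$.

\begin{definition}[work-limited parallelism on uniform processors]\label{def:wl}
Task $\tau_i$ is \emph{work-limited} if $\delta_{i,1}>0$ and
$\delta_{i,1}\ge\delta_{i,2}\ge\dots\ge\delta_{i,m}\ge0$. A job of $\tau_i$ that
holds processors of speeds $v_1\ge\dots\ge v_\ell$ progresses at rate
\begin{equation}\label{eq:rate}
\delta_{i,1}v_1+\dots+\delta_{i,\ell}v_\ell .
\end{equation}
\end{definition}

One may think of the job as having $m$ \emph{threads}, of efficiencies
$\delta_{i,1},\dots,\delta_{i,m}$. Formula~\eqref{eq:rate} places the most
efficient threads on the fastest processors. For instance, with
$\Gamma_i=(1,1.5,1.75)$, a job that holds processors of speeds $2$ and $1$
progresses at rate $2.5$.

With unit speeds, the definition covers every task allowed in~\cite{CCG}. With
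$\Gamma_i=(1,\dots,1)$, it gives the usual \emph{sequential} task on uniform
processors.

\subsection{Related research}

For identical processors, the main result of~\cite{CCG} is an exact feasibility
condition, recalled below as~\eqref{eq:ccg}, together with an optimal schedule.
Jansen and Porkolab~\cite{JP} compute preemptive schedules of minimum length for
a finite set of malleable jobs by linear programming. Fotakis, Matuschke and
Papadigenopoulos~\cite{FMP} approximate the non-preemptive problem on
heterogeneous machines, where a job's running time depends on the sum of the
speeds it receives.

Work on preemptions in recurrent task systems mostly concerns sequential tasks.
On identical processors, DP-Wrap~\cite{DP}, U-EDF~\cite{UEDF} and QPS~\cite{QPS}
are optimal for sporadic tasks. RUN~\cite{RUN} is optimal for periodic tasks and
guarantees $O(\log m)$ preemptions per job on average.

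On uniform processors, the feasibility condition for sequential tasks is due to
Funk, Goossens and Baruah~\cite{FGB}. EDF-tu~\cite{YA} is optimal when its frame
length divides all periods. PCG~\cite{PCG} schedules periodic tasks separately
between each two consecutive deadlines. The closest result to ours is its recent
refinement PCG$^*$~\cite{PCGstar}, which makes at most $2(m-1)$ preemptions in
each such interval, and hence at most $2(m-1)$ per job. This matches the bound
of Gonzalez and Sahni~\cite{GS} for jobs with a common window. We know of no
optimal scheduler for uniform processors with a bound per job that is
independent of $m$.

We use several ideas from earlier work. The decomposition by speed levels is
that of Federgruen and Groenevelt~\cite{FG}. Our virtual processors descend from
the composite processors of~\cite{GS}, and the transfers between them from
Hardy, Littlewood and P\'olya~\cite{HLP}. Servers that pass deadlines on to other
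servers, and the use of \EDF{} to schedule the service a task does \emph{not}
need, come from RUN. Adapting a server to the set of active tasks is an idea of
QPS. The pointers of Section~\ref{sec:dist} move like the jobs in the level
algorithm~\cite{HLS}.

\subsection{This research}

Let $h$ be the number of distinct speeds, let $\nu_i$ be the number of positive
increments $\delta_{i,j}$, and put
\[
q_i=\min\{h,\nu_i\}.
\]
For sporadic implicit-deadline tasks in the model of Definition~\ref{def:wl}, we
prove the following.
\begin{itemize}
\item Feasibility is equivalent to an explicit linear program. It can be decided
in polynomial time, and with a linear number of arithmetic operations when $m$
is fixed (Corollary~\ref{cor:test}).
\item Every feasible system has an on-line scheduler that meets all deadlines
with at most $28q_i$ preemptions per job of $\tau_i$, amortized. The bound holds
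in every time interval, and it counts only jobs that are actually released
(Theorem~\ref{thm:main}).
\end{itemize}
The bound is thus a constant for sequential tasks on any uniform platform. It is
also a constant for all work-limited tasks on a platform with a bounded number
of processor types. It does not depend on the periods, or on any unused
capacity.

The scheduler passes the processors through three layers of small components.
Each layer multiplies the number of scheduling events by a constant. The main
obstacle is that a sporadic job may arrive while a lower layer is halfway
through a commitment. We handle this with a virtual processor whose guarantee
holds from \emph{every} instant up to an announced time.

We also show that the result has limits. On three unrelated processors, no
deterministic optimal on-line scheduler has any bound per job
(Theorem~\ref{thm:unrelated}). On identical processors, sub-linear speedups that
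are not work-limited can force $\Omega(m)$ preemptions per job
(Theorem~\ref{thm:nonconcave}).

\subsection{Organization}

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:feas} derives the
feasibility condition and splits the tasks into sequential threads.
Section~\ref{sec:sched} builds the scheduler and proves the main theorem.
Section~\ref{sec:disc} gives the two lower bounds and some open questions.

\section{Definitions and assumptions}\label{sec:def}

There are $n$ independent tasks $\tau_i=(C_i,T_i,\Gamma_i)$, with utilizations
$u_i=C_i/T_i>0$. Periods are integers, the other parameters are rational, and
release times are nonnegative reals. A job of $\tau_i$ released at time $t$ has
the \emph{window} $[t,t+T_i)$. The windows of one task are disjoint. We write
$|W|$ for the length of an interval $W$, and $x^+=\max\{x,0\}$.

A schedule gives each processor to at most one job at a time. It is
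right-continuous and changes finitely often in every bounded interval. A
\emph{preemption} occurs each time an unfinished job loses a processor. Moving
from one processor to another counts as a preemption, so migrations need no
separate count. As in~\cite{CCG}, preemptions take no time.

\subsection{Speed levels}

Let $\sigma_1>\dots>\sigma_h$ be the distinct speeds and let $\sigma_{h+1}=0$. Put
$\Delta_k=\sigma_k-\sigma_{k+1}$, and let $m_k$ be the number of processors of
speed at least $\sigma_k$. Let $\gamma_i(\cdot)$ be the piecewise linear function
on $[0,m]$ with $\gamma_i(j)=\gamma_{i,j}$. It is concave and nondecreasing.

Suppose a job of $\tau_i$ holds $\ell_k$ processors of speed at least $\sigma_k$,
for each $k$. Its rate~\eqref{eq:rate} then equals
\begin{equation}\label{eq:levels}
\sum_{k=1}^h\Delta_k\,\gamma_i(\ell_k).
\end{equation}

A list $y$ of nonnegative numbers is \emph{dominated} by a list $f$ if, for every
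$\ell$, the sum $Y_\ell$ of the $\ell$ largest entries of $y$ is at most the
corresponding sum for $f$. Lists are padded with zeros when needed. Domination
is equivalent to
\begin{equation}\label{eq:dom}
\sum_e (y_e-x)^+\le\sum_e(f_e-x)^+\qquad\text{for all }x\ge0 .
\end{equation}
Indeed, $\sum_e(y_e-x)^+=\max_{\ell\ge0}(Y_\ell-\ell x)$ and
$Y_\ell=\min_{x\ge0}\bigl(\ell x+\sum_e(y_e-x)^+\bigr)$.

\subsection{Virtual processors}

A \emph{virtual processor} stands, at each instant, for one real processor. We
also call the dummy processors of speed $0$, introduced later, real. The
\emph{supply} of a virtual processor in an interval is the integral of its
current speed. Its user makes announcements on-line, finitely many in every
bounded interval.

\begin{definition}[weak and strong virtual processors]
A virtual processor is \emph{weak, of nominal speed $v$}, if it gives the
following guarantee. The user announces pairwise disjoint half-open windows,
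each at its opening time. The supply in each announced window $W$ is at least
$v|W|$.

It is \emph{strong, of nominal speed $v$}, if it gives the following guarantee.
The user announces future instants, called \emph{checkpoints}. If checkpoint $c$
was announced at or before time $t<c$, then the supply in $[t,c)$ is at least
$v(c-t)$.
\end{definition}

A real processor is strong. A strong virtual processor can be used as a weak
one, by announcing the end of each window as a checkpoint.

A \emph{component} has equally many input and output virtual processors. At each
instant it connects them by a bijection. It receives the announcements made to
its outputs, and makes its own announcements to its inputs. Unless stated
otherwise, output $j$ is connected to input $j$. To \emph{swap} two outputs is to
connect each to the input of the other.

For counting, we fix an arbitrary closed bounded time interval $I$. The
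scheduler does not depend on $I$. A window is \emph{counted} if its closure meets
$I$, and a checkpoint is counted if it lies in $I$. The \emph{cost} of a
component is the number of pairs (input, instant of $I$) at which that input
changes output. A swap costs at most $4$: two when it starts and two when it
ends.

\section{The feasibility problem}\label{sec:feas}

We begin with a necessary condition. The variable $\lambda_{i,k}$ is the average
number of processors of speed at least $\sigma_k$ that $\tau_i$ uses.

\begin{theorem}\label{thm:nec}
If a work-limited sporadic implicit-deadline system is feasible on a uniform
platform, then there are numbers $\lambda_{i,k}\ge0$ such that
\begin{equation}\label{eq:F}
\sum_{i=1}^n\lambda_{i,k}\le m_k\quad(1\le k\le h),\qquad
\sum_{k=1}^h\Delta_k\,\gamma_i(\lambda_{i,k})\ge u_i\quad(1\le i\le n).
\end{equation}
\end{theorem}

\begin{proof}
Release every task periodically from time $0$, and take a schedule that meets
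all deadlines. Let $P$ be a common multiple of the periods. Let $\lambda_{i,k}$
be the average over $[0,P)$ of the number of processors of speed at least
$\sigma_k$ held by $\tau_i$. The first inequalities are immediate. Task $\tau_i$
completes $u_iP$ units of work in $[0,P)$, so the second ones follow
from~\eqref{eq:levels} and Jensen's inequality.
\end{proof}

With unit speeds, \eqref{eq:F} says that $u_i\le\gamma_{i,m}$ for all $i$, and that
\begin{equation}\label{eq:ccg}
\sum_{i=1}^n\left(k_i+\frac{u_i-\gamma_{i,k_i}}{\gamma_{i,k_i+1}-\gamma_{i,k_i}}\right)\le m,
\qquad k_i=\max\{k\ge0:\gamma_{i,k}<u_i\}.
\end{equation}
This is the condition of~\cite{CCG}.

In general, \eqref{eq:F} is solvable if and only if the following linear program
is:
\begin{equation}\label{eq:LP}
0\le x_{i,j,k}\le1,\qquad
\sum_{i,j}x_{i,j,k}\le m_k\quad(\text{all }k),\qquad
\sum_{j,k}\Delta_k\delta_{i,j}x_{i,j,k}\ge u_i\quad(\text{all }i).
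\end{equation}
The reason is that $\gamma_i(\lambda)$ is the maximum of $\sum_j\delta_{i,j}x_j$
over $x\in[0,1]^m$ with $\sum_jx_j=\lambda$.

The next lemma turns a solution into a sequential scheduling problem. Some
threads receive a processor permanently, and few threads remain.

\begin{lemma}\label{lem:threads}
If \eqref{eq:F} is solvable, we can compute in polynomial time a rate
$y_{i,j}\ge0$ for each thread, with $\sum_j\delta_{i,j}y_{i,j}\ge u_i$ for all $i$,
and divide the threads of positive rate into \emph{dedicated} and \emph{shared}
ones, so that:
\begin{enumerate}
\item each dedicated thread has a processor of its own, whose speed equals its
rate;
\item the rates of the shared threads are dominated by the speeds of the
remaining processors;
\item $\tau_i$ has at most $q_i$ shared threads.
\end{enumerate}
\end{lemma}

\begin{proof}
Solve~\eqref{eq:LP}. Put $y_{i,j}=\sum_k\Delta_kx_{i,j,k}$ if $\delta_{i,j}>0$, and
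$y_{i,j}=0$ otherwise. Then $\sum_j\delta_{i,j}y_{i,j}\ge u_i$. Any $\ell$ threads
have total rate at most
\[
\sum_k\Delta_k\min\{\ell,m_k\}=s_1+\dots+s_{\min\{\ell,m\}}.
\]
So the first two properties hold if all threads of positive rate are declared
shared.

Call $0$ and the speeds of the remaining processors \emph{marks}. A \emph{gap} is
an open interval between two consecutive marks. Apply the following operations
as long as possible, giving priority to the first.

(a) If the rate of a shared thread is a mark, then discard the thread when the
mark is $0$, and otherwise dedicate to it a remaining processor of that speed.
This removes the same term from both sides of~\eqref{eq:dom}.

(b) If two shared threads $j<j'$ of one task $\tau_i$ have rates in the same gap,
then raise $y_{i,j}$ and lower $y_{i,j'}$ by the same amount, until one of them
reaches a mark. The sum $\sum_j\delta_{i,j}y_{i,j}$ does not decrease. The left
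side of~\eqref{eq:dom} is unchanged whenever $x$ is a mark. On each gap it is
convex in $x$, while the right side is affine. Above the largest mark both sides
vanish. Hence domination is preserved.

Every operation (b) is followed by an operation (a), so there are at most $2nm$
operations. At the end, the shared threads of a task lie in distinct gaps, and
there are at most $h$ gaps. Only the first $\nu_i$ threads of $\tau_i$ ever have
positive rate.
\end{proof}

It now suffices to give each shared thread a weak virtual processor whose
nominal speed is at least its rate.

\section{Reduction to three layers}\label{sec:sched}

We describe three kinds of components, and then show that one layer of each kind
is enough.

\subsection{Two tools}

The first tool is the optimality of \EDF{} on one processor~\cite{Der}, in a form
that allows a variable speed. Ties between deadlines are broken in a fixed
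order.

\begin{lemma}\label{lem:edf}
Let \EDF{} and a reference schedule process the same jobs, at the same total rate
at every instant. The reference schedule may divide its rate among several jobs.
Then the two have the same total pending work at all times. If the reference
schedule meets all deadlines, so does \EDF.
\end{lemma}

\begin{proof}
The first claim is clear. Fix $\theta$. Let $E(t)$ and $R(t)$ be the pending work
with deadline at most $\theta$, under \EDF{} and under the reference schedule. A
release adds the same amount to both. While $E>0$, it decreases at the full
rate, and so at least as fast as $R$. Therefore $E\le R$ throughout, and
$R(\theta)=0$ implies $E(\theta)=0$.
\end{proof}

The second tool moves a measured amount of supply from one output to another.
Consider two outputs, the \emph{lender} and the \emph{borrower}, whose inputs
have current speeds $\alpha(t)$ and $\beta(t)$ respectively. An \emph{exchange of
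amount $g\ge0$} in $J=[t_0,t_1)$ swaps them from $t_0$ until the first time $t$ at
which $\int_{t_0}^t(\alpha-\beta)=g$. If there is no such time in $J$, the swap
lasts until $t_1$. This rule is on-line, and it does not require
$\alpha\ge\beta$.

\begin{lemma}\label{lem:exch}
In $J$, the lender receives at least $\int_J\alpha-g$, and the borrower receives
at least $\min\{\int_J\alpha,\ \int_J\beta+g\}$.
\end{lemma}

\begin{proof}
If the integral reaches $g$, they receive exactly $\int_J\alpha-g$ and
$\int_J\beta+g$. Otherwise, by continuity, $\int_J(\alpha-\beta)\le g$. The lender
then receives $\int_J\beta\ge\int_J\alpha-g$, and the borrower receives
$\int_J\alpha$.
\end{proof}

\subsection{The distributor}\label{sec:dist}

A distributor shares part of one fast processor among several users. What is
left of that processor is still strong.

\begin{lemma}\label{lem:dist}
Let inputs $0,1,\dots,k$ be real processors of speeds $f_0,f_1,\dots,f_k$. Let
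$g_1,\dots,g_k>0$ have sum $G$, and suppose that $G\le f_0-f_j$ for all $j\ge1$.
There is a component in which output $0$ is strong, of nominal speed $f_0-G$, and
each output $j\ge1$ is weak, of nominal speed $f_j+g_j$.

Its cost is at most $8M+4K$, where $M$ is the number of counted windows of the
outputs $j\ge1$, and $K$ is the number of counted checkpoints of output $0$.
\end{lemma}

\begin{proof}
\emph{The rule.} Treat each window $W=[w,w')$ of an output $j\ge1$ as a job of
size $g_j|W|$, released at $w$ and due at $w'$. Also give $W$ a \emph{pointer}
$\pi_W\in[w,w']$, which starts at $w$. The pointer is \emph{unfinished} while
$\pi_W<w'$. The pointers describe a reference schedule, in which the remaining
work of $W$ is $g_j(w'-\pi_W)$.

Let $H(t)$ be the first checkpoint strictly after $t$ among those announced at or
before $t$, with $H(t)=\infty$ if there is none. The component is \emph{on} at
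time $t$ if some unfinished pointer is less than $H(t)$. While it is on, two
things happen.
\begin{itemize}
\item \EDF{} selects a pending job, say a window of output $j$. Outputs $0$ and
$j$ are swapped, and the job is processed at rate $\rho(t)=f_0-f_j\ge G$.
\item All unfinished pointers of least value advance at a common speed. That
speed is chosen so that the reference schedule also works at total rate
$\rho(t)$.
\end{itemize}
While the component is off, nothing is swapped, no pointer moves, and
$\rho(t)=0$.

The two schedules have the same pending work, so \EDF{} has a job to select
whenever the component is on. Between announcements and checkpoints, the motion
changes only when a job completes, pointers meet or finish, or the least pointer
reaches $H(t)$. These events are finite in number, so the rule is well defined.

\emph{The weak outputs.} We claim that every unfinished pointer is at least $t$ at
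time $t$. This holds when a pointer is created. While the claim holds, each
output has at most one unfinished pointer, because its windows are disjoint. The
moving pointers therefore have speed at least $\rho(t)/G\ge1$. An unfinished
pointer equal to $t$ has least value and is less than $H(t)$, so it is moving. It
cannot fall behind $t$, and the claim follows.

Thus the reference schedule meets all deadlines, and by Lemma~\ref{lem:edf} so
does \EDF. In a window $W$, output $j$ receives $f_j|W|$ plus the work done on
$W$. The total is $(f_j+g_j)|W|$.

\emph{The strong output.} Let checkpoint $c$ be announced at or before $t<c$.
Throughout $[t,c)$ we have $H\le c$. By the claim, pointers move only through
values in $[t,c]$ during this time. Each pointer stays within its own window, and
the windows of an output are disjoint. So the pointers of output $j$ travel a
total distance of at most $c-t$, and
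\[
\int_t^c\rho\le\sum_{j=1}^kg_j(c-t)=G(c-t).
\]
The current speed of output $0$ is $f_0-\rho$. Its supply in $[t,c)$ is therefore
at least $(f_0-G)(c-t)$.

\emph{The cost.} Call a maximal interval in which \EDF{} processes one job a
\emph{run}. The component turns on only at the opening of a window or at a
checkpoint. While it stays on, the selected job changes only at an opening or a
completion. We charge each run that starts in $I$ to such an event, which belongs
to a counted window or checkpoint.

At most one other run has a closure that meets $I$. It serves a counted window
that opened before $I$, and we charge it to that opening. There are thus at most
$2M+K$ relevant runs, each of cost at most $4$.
\end{proof}

\subsection{The collector}

A collector does the opposite: one user takes a little from each of several fast
processors. Its slow input need only be weak.

\begin{lemma}\label{lem:coll}
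Let input $0$ be weak, of nominal speed $b$, and let inputs $1,\dots,k$ be real
processors of speeds $f_1,\dots,f_k$. Let $g_1,\dots,g_k>0$ have sum $G$, and
suppose that $b+G\le f_j$ for all $j\ge1$. There is a component whose outputs are
weak, of nominal speeds $b+G,\ f_1-g_1,\dots,f_k-g_k$.

Suppose output $0$ has $M_0$ counted windows and the other outputs have $M$ in
total. Then the cost is at most $4M_0+12M$, and at most $M_0+2M$ counted windows
are announced to input $0$.
\end{lemma}

\begin{proof}
\emph{The rule.} Treat each window $W$ of an output $j\ge1$ as a job of size
$g_j|W|$, with the same release time and deadline as $W$. Simulate \EDF{} on these
jobs. The speed of the simulation is the sum of $g_j$ over the outputs $j\ge1$
that have an open window.

Processing each open window at its rate $g_j$ is a reference schedule that meets
all deadlines. By Lemma~\ref{lem:edf}, \EDF{} meets all deadlines and has a pending
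job whenever its speed is positive. The job it processes is always an open
window.

Cut the windows of output $0$ into \emph{pieces}, at every opening, closing and
simulated completion of a window of another output. There are two kinds of
piece.
\begin{itemize}
\item In a \emph{free} piece, some output $j\ge1$ has no open window. Swap output
$0$ with one such output for the whole piece.
\item In a \emph{busy} piece $J$, all outputs have an open window, and \EDF{}
processes one window, of some output $j$, at speed $G$. Announce $J$ to input $0$.
Make an exchange of amount $G|J|$ in $J$, with output $j$ as lender and output $0$
as borrower.
\end{itemize}
No window can open inside a busy piece, since all outputs already have one open.
The end of a busy piece is therefore known at its start, as the rule requires.

\emph{The guarantees.} In a free piece, output $0$ has speed $f_j\ge b+G$. In a busy
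piece $J$, Lemma~\ref{lem:exch} gives it at least
\[
\min\{f_j|J|,\ b|J|+G|J|\}=(b+G)|J|.
\]
Summing over the pieces of a window gives its guarantee.

Within one of its windows $W$, an output $j\ge1$ leaves its own input only during
busy pieces $J$ in which \EDF{} processes $W$. In each of them it loses at most
$G|J|$, which is the simulated work done on $W$ in $J$. Its total loss is at most
$g_j|W|$.

\emph{The cost.} A piece starts at the opening of a window of output $0$, or at the
opening, closing or completion of another window. A busy piece that starts at a
closing also starts at an opening. We charge each piece that starts in $I$ to its
starting event, choosing an opening or a completion for a busy piece.

At most one other piece has a closure that meets $I$. It lies in a counted window
of output $0$ that opened before $I$, and we charge it to that opening. So at most
$M_0+3M$ pieces are relevant, and at most $M_0+2M$ of them are busy. Each piece
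contains one swap.
\end{proof}

\subsection{The coupler}

The last component has two inputs, and both may be virtual. This is where the
strong guarantee is needed.

\begin{lemma}\label{lem:coup}
Let one input be strong, of nominal speed $a$, and let the other be weak, of
nominal speed $b$. Let $v_1,v_2\le a$ satisfy $v_1+v_2=a+b$. There is a component
with two weak outputs, of nominal speeds $v_1$ and $v_2$.

If the outputs have $M$ counted windows in total, then the cost is at most $6M$.
At most $M$ counted checkpoints are announced to the strong input, and at most
$M$ counted windows to the weak input.
\end{lemma}

\begin{proof}
\emph{The rule.} When a window opens, announce its end as a checkpoint to the
strong input. While no window is open, leave the connections unchanged. While
exactly one is open, connect its output to the strong input.

An \emph{overlap} is a nonempty intersection $J$ of a window of output $1$ with a
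window of output $2$. Its end is known at its start. Of the two windows, the one
that opened first is \emph{senior} in $J$ and the other is \emph{junior}. Ties are
resolved in favor of output $1$.

Announce $J$ to the weak input. Within $J$, regard the strong input as belonging
to the senior output, say $x$, and the weak input as belonging to the junior
output, say $z$. Make an exchange in $J$, with $x$ as lender and $z$ as borrower,
of amount
\[
(a-v_x)|J|=(v_z-b)|J|\ge0 .
\]

\emph{The guarantees.} Let $W=[w,w')$ be a window of an output $e$. It is junior in
at most one overlap $J$, and that overlap starts at $w$. The end of $J$ is a
checkpoint announced at or before $w$, so the strong input supplies at least
$a|J|$ in $J$. By Lemma~\ref{lem:exch}, output $e$ receives in $J$ at least
\[
\min\{a|J|,\ b|J|+(v_e-b)|J|\}=v_e|J|.
\]

Let $[t,w')$ be the rest of $W$, with $t=w$ if $W$ is never junior. The strong input
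supplies at least $a(w'-t)$ in this interval, because $w'$ was announced at time
$w\le t$. Output $e$ holds that input throughout, except during the exchanges in
which it is the lender. These lie in disjoint overlaps inside $[t,w')$, so it
loses at most $(a-v_e)(w'-t)$. It therefore receives at least $v_e(w'-t)$. Adding
the two parts gives $v_e|W|$.

\emph{The cost.} The connections change only at the opening of a window, at the end
of the swap of an exchange, or at the end of an overlap. We charge the last two
events, and the overlap itself, to the junior window. Each window is charged at
most three changes of cost $2$, one overlap and one checkpoint. All of these lie
in its closure.
\end{proof}

\subsection{The scheduler}

We now connect the components.

\begin{theorem}\label{thm:seq}
Let the rates $y_1,\dots,y_L>0$ be dominated by the speeds of a set of processors.
Then these processors can be turned on-line into $L$ weak virtual processors, of
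nominal speeds at least $y_1,\dots,y_L$. The number of times that a processor
changes user in $I$ is at most $28$ times the number of counted windows.
\end{theorem}

\begin{proof}
\emph{The transfers.} Sort the rates so that $y_1\ge\dots\ge y_L$. By dropping the
slowest processors or adding dummy ones, assume that the speeds are
$f_1\ge\dots\ge f_L\ge0$. Then
\begin{equation}\label{eq:prefix}
y_1+\dots+y_\ell\le f_1+\dots+f_\ell\qquad(1\le\ell\le L).
\end{equation}
Call an index $d$ a \emph{donor} if $f_d>y_d$, and an index $r$ a \emph{receiver} if
$f_r<y_r$.

Starting at $0$, lay out consecutive half-open intervals $A_d$ of lengths
$f_d-y_d$, in increasing order of $d$. Starting again at $0$, do the same with
intervals $B_r$ of lengths $y_r-f_r$. Put $g_{d,r}=|A_d\cap B_r|$, and call $(d,r)$
a \emph{transfer} if $g_{d,r}>0$.

By~\eqref{eq:prefix} with $\ell=r$, the interval $B_r$ is covered by the intervals
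$A_d$ with $d<r$. Hence $y_r=f_r+\sum_dg_{d,r}$, and $y_d\ge y_r$ for every transfer
$(d,r)$. Now raise each $y_d$ to $f_d-\sum_rg_{d,r}$. Every transfer still satisfies
\begin{equation}\label{eq:order}
f_d\ge y_d\ge y_r\ge f_r .
\end{equation}

Order the transfers into a receiver $r$ from left to right along $B_r$. The
leftmost one is \emph{initial}. If there are at least two, the rightmost one is
\emph{final}. The others are \emph{intermediate}. We need two facts.
\begin{enumerate}
\item[(i)] If $(d,r)$ is not initial, then $B_r$ contains the left endpoint of
$A_d$. So a donor has at most one transfer that is not initial.
\item[(ii)] If $(d,r)$ is intermediate, then $A_d\subseteq B_r$. So $d$ has no other
transfer.
\end{enumerate}

\emph{The layers.} Position $e$ starts with the real processor of speed $f_e$ and
passes through three layers. In each layer it is either left unchanged or
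belongs to one component. Each transfer lowers the nominal speed at $d$ by
$g_{d,r}$, and raises the nominal speed at $r$ by the same amount.

In layer 1, each donor $d$ with initial transfers is input $0$ of a distributor.
The other inputs are the receivers of those transfers. Every receiver has exactly
one initial transfer, so these components are disjoint. For each of these
receivers $r$, the total amount $G$ satisfies $G\le f_d-y_d\le f_d-f_r$
by~\eqref{eq:order}. So Lemma~\ref{lem:dist} applies. After this layer, all donor
positions are strong and all receiver positions are weak.

In layer 2, each receiver $r$ with intermediate transfers is input $0$ of a
collector. The other inputs are the donors of those transfers. By (ii), these
components are disjoint and their donor inputs are still real processors. The
new nominal speed at $r$ satisfies $b+G\le y_r\le f_d$ for each of these donors. So
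Lemma~\ref{lem:coll} applies.

In layer 3, each final transfer $(d,r)$ is made by a coupler. By (i), these
components are disjoint. By (ii), position $d$ is in no collector. It is therefore
still strong, of nominal speed $a=y_d+g_{d,r}$. Position $r$ is weak, of nominal
speed $b=y_r-g_{d,r}$. By~\eqref{eq:order}, Lemma~\ref{lem:coup} applies with
$v_1=y_d$ and $v_2=y_r$.

After layer 3, each position $e$ has nominal speed $y_e$.

The construction is causal. The announcements of a coupler or a collector depend
only on the announcements it has received, and not on the speeds of its inputs.
At each instant we can therefore pass the announcements from layer 3 to layer 1,
and then determine the connections from layer 1 to layer 3.

\emph{The count.} The map from processors to users is the composition of three
bijections. If a processor changes user, then some input on its former path
changes output. Distinct processors have disjoint paths. So the number of changes
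is at most the total cost of the components.

The bounds in Lemmas~\ref{lem:dist}, \ref{lem:coll} and~\ref{lem:coup} are linear.
We may thus add up the contribution of one counted window of a user, according
to the last component through which its position passes.
\begin{itemize}
\item If there is none, the contribution is $0$. If it is a distributor, the
contribution is at most $8$.
\item If it is a collector, the window contributes at most $12$ there. It accounts
for at most two windows of a distributor, which contribute $16$. The total is at
most $28$.
\item If it is a coupler, the window contributes $6$ there. Its checkpoint
contributes at most $4$ in a distributor. Its overlap contributes at most $4$ in a
collector and $8$ in a distributor. The total is at most $22$.\qedhere
\end{itemize}
\end{proof}

As an example, take five sequential tasks of utilizations $7,6,4,4,1$ and four
processors of speeds $8,7,6,1$. The platform is fully loaded. There are four
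transfers, each of amount $1$. Transfers $(1,4)$ and $(3,5)$ are initial, $(2,4)$ is
intermediate, and $(3,4)$ is final. The nominal speeds evolve as follows:
\[
(8,7,6,1,0)\ \to\ (7,7,5,2,1)\ \to\ (7,6,5,3,1)\ \to\ (7,6,4,4,1).
\]

Algorithm~\ref{alg} summarizes the whole scheduler.

\begin{algorithm}[ht]
\caption{Scheduling work-limited sporadic tasks on uniform processors}\label{alg}
\begin{algorithmic}[1]
\STATE Solve~\eqref{eq:LP}. If it has no solution, report that the system is
infeasible.
\STATE Compute the dedicated and shared threads (Lemma~\ref{lem:threads}).
\STATE Build the three layers for the shared threads, using the remaining
processors (Theorem~\ref{thm:seq}).
\STATE When a job of $\tau_i$ is released, announce its window to the virtual
processor of each shared thread of $\tau_i$.
\STATE Run each unfinished job on the processors currently held by its threads.
Leave all other processors idle.
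\end{algorithmic}
\end{algorithm}

\begin{theorem}[main theorem]\label{thm:main}
Consider sporadic implicit-deadline tasks on uniform processors, in the model of
Definition~\ref{def:wl}, and suppose that~\eqref{eq:F} is solvable. For every legal
pattern of releases, the on-line scheduler of Algorithm~\ref{alg} meets all
deadlines. In every closed bounded interval $I$, it makes at most
\[
28\sum_{i=1}^n q_i\,N_i(I)
\]
preemptions, where $N_i(I)$ is the number of jobs of $\tau_i$ whose closed window
meets $I$.
\end{theorem}

\begin{proof}
Let $W$ be the window of a job of $\tau_i$. By Lemma~\ref{lem:threads} and
Theorem~\ref{thm:seq}, thread $j$ is supplied at least $y_{i,j}|W|$ in $W$.

Distinct threads hold distinct processors. By the rearrangement inequality, the
rate~\eqref{eq:rate} is at least the sum over $j$ of $\delta_{i,j}$ times the current
speed of thread $j$. The job can therefore do at least
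\[
\sum_j\delta_{i,j}y_{i,j}|W|\ge u_iT_i=C_i
\]
units of work in $W$, so it meets its deadline.

An unfinished job loses a processor only when that processor changes thread.
This never happens to a dedicated processor. Each job of $\tau_i$ announces at most
$q_i$ windows, so the bound follows from Theorem~\ref{thm:seq}.
\end{proof}

\begin{corollary}\label{cor:test}
In the same model, a system is feasible if and only if~\eqref{eq:F} is solvable.
This can be decided in polynomial time, and with $O(n)$ arithmetic operations when
$m$ is fixed.
\end{corollary}

\begin{proof}
The equivalence follows from Theorems~\ref{thm:nec} and~\ref{thm:main}, and the
polynomial bound from~\eqref{eq:LP}.

For the linear bound we use a theorem of Zemel~\cite{Zem}. Suppose the variables
of a linear program are nonnegative and are partitioned into classes, each of
which sums to $1$, and that there are a fixed number of further constraints. Then
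the program can be solved in time linear in the number of variables.

For fixed $m$, the polytope
$\{\lambda\in\prod_k[0,m_k]:\sum_k\Delta_k\gamma_i(\lambda_k)\ge u_i\}$ has $O(1)$
vertices, which can be listed with $O(1)$ operations. If one of these polytopes is
empty, the system is infeasible. Otherwise, \eqref{eq:F} asks for a convex
combination of vertices for each task, subject to $h\le m$ further constraints.
This has the required form.
\end{proof}

\begin{corollary}
Every feasible system of sequential sporadic implicit-deadline tasks on uniform
processors can be scheduled on-line with at most $28$ preemptions per job,
amortized. For work-limited tasks on a platform with $h$ distinct speeds, $28h$
suffice.
\end{corollary}

\begin{proof}
In the first case $q_i=1$, and in the second $q_i\le h$.
\end{proof}

\section{Discussions}\label{sec:disc}

\subsection{Uniform vs.\ unrelated processors}

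On \emph{unrelated} processors, the speed depends on both the task and the
processor. No analogue of Theorem~\ref{thm:main} holds there. In the system below
all periods are close to $K$, yet a preemption is needed in every interval whose
length is their greatest common divisor.

\begin{theorem}\label{thm:unrelated}
For every integer $K\ge1$, there is a feasible system of four sequential sporadic
implicit-deadline tasks on three unrelated processors with the following property.
Every deterministic on-line scheduler that meets all its deadlines, for all legal
releases, makes at least $K$ preemptions on a pattern of only two jobs.
\end{theorem}

\begin{proof}
The speeds on processors $p_1,p_2,p_3$, the utilizations and the periods are as
follows.
\[
\begin{array}{c|ccc|c|c}
 &p_1&p_2&p_3&u_i&T_i\\\hline
\tau_1&4&2&0&3&K\\
\tau_2&4&0&2&3&K\\
\tau_3&0&2&0&1&K+1\\
\tau_4&0&0&2&1&K+1
\end{array}
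\]
Alternate every half unit of time between giving $(p_1,p_2,p_3)$ to
$(\tau_1,\tau_3,\tau_2)$ and to $(\tau_2,\tau_1,\tau_4)$. In every interval of integer
length, the average rates are $(3,3,1,1)$. So the system is feasible.

Release $\tau_1$ and $\tau_2$ periodically from time $0$, with every job needing its
full execution time. Their combined rate is at most $6$, and they need $6$ on
average. So at every instant, either $\tau_1$ is on $p_1$ and $\tau_2$ is on $p_3$, or
$\tau_2$ is on $p_1$ and $\tau_1$ is on $p_2$.

Let $\Lambda(t)$ be the time that $\tau_1$ spends on $p_1$ in $[0,t)$, minus $t/2$. By
time $t$, the two tasks have done $3t+2\Lambda(t)$ and $3t-2\Lambda(t)$ units of work.
Hence $\Lambda$ vanishes at every multiple of $K$.

Fix an integer $t$ with $0\le t\le K$. In addition, release $\tau_3$ and $\tau_4$
periodically from time $t$. Put
\[
t'=t+(K-t)(K+1)=K(K-t+1).
\]
Both $\tau_3$ and $\tau_4$ must do $t'-t$ units of work in $[t,t')$. Task $\tau_3$
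progresses only while $\tau_1$ is on $p_1$, and $\tau_4$ only while $\tau_2$ is on $p_1$.
Their work is thus at most
\[
t'-t+2\bigl(\Lambda(t')-\Lambda(t)\bigr)\quad\text{and}\quad
t'-t-2\bigl(\Lambda(t')-\Lambda(t)\bigr),
\]
respectively. It follows that $\Lambda(t)=\Lambda(t')=0$.

Before time $t$, the scheduler cannot distinguish this pattern from the one that
contains only the first jobs of $\tau_1$ and $\tau_2$. On that two-job pattern we
therefore have $\Lambda(0)=\Lambda(1)=\dots=\Lambda(K)=0$. So $p_1$ changes job inside
each of $K$ unit intervals, while both jobs are unfinished.
\end{proof}

\subsection{Work-limited vs.\ sub-linear speedup}

A speedup is \emph{sub-linear} if $\gamma_{i,j'}/\gamma_{i,j}<j'/j$ whenever $j<j'$.
This is the first of the two requirements in~\cite{CCG}. By itself it does not
allow a constant number of preemptions per job, even off-line.

\begin{theorem}\label{thm:nonconcave}
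For every $m\ge3$, there is a feasible implicit-deadline system with nondecreasing
sub-linear speedups on $m$ identical processors, and a pattern of $2m-1$ jobs, on
which every schedule that meets all deadlines makes at least $(m-1)^2$ preemptions.
\end{theorem}

\begin{proof}
Let $\Gamma_1=(1,\dots,1,1+1/m)$, $C_1=2m+1$ and $T_1=2m$. Let $\tau_2,\dots,\tau_m$ be
sequential, with $C_i=m^2$ and $T_i=2m^2$. Alternate every half unit of time between
giving all processors to $\tau_1$ and giving one processor to each task. This meets
all deadlines for any legal releases.

Now release all tasks periodically in $[0,2m^2)$, which gives $2m-1$ jobs. Call an
instant \emph{full} if $\tau_1$ holds all processors. At other instants its rate is at
most $1$, so at least half of each of its windows must be full. Each other task needs
half of $[0,2m^2)$. Hence exactly half of each window of $\tau_1$ is full, and every
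task runs at every instant that is not full.

Inside each of the first $m-1$ windows of $\tau_1$, the schedule passes between a full
and a non-full state while all current jobs are unfinished. At that moment, either
$\tau_1$ loses $m-1$ processors, or $m-1$ jobs each lose one.
\end{proof}

\subsection{Optimality and future work}

Up to a constant factor, one preemption per job is unavoidable, even on one
processor. Take two sequential tasks of utilization $1/2$, with periods $2$ and $2K$.
The long job must run in each of the $K$ short windows, which forces $\Omega(K)$
preemptions for $K+1$ jobs. Theorem~\ref{thm:main} therefore has the best possible
order whenever the $q_i$ are bounded.

We have not tried to optimize the constant $28$. It is smaller than $2(m-1)$ only for
$m\ge16$, and we make no claim about typical behavior on small platforms.

The main question left open is whether the factor $q_i$ can be removed when a task is
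highly parallel and the platform also has many distinct speeds. It is also open
whether a constant bound is possible on unrelated processors when all releases are
known in advance. Theorem~\ref{thm:unrelated} does not cover that case.

\end{document}
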